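# Which Mechanical Systems Can Stable Oscillator Networks Represent Together with Their Energy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled Oscillator Networks (CONs) are latent dynamical models that are stable by construction and have explicit energies. They owe this to a constant mass matrix and a convex potential, whereas the inertia of a robot depends on its configuration. We determine when such a network can nevertheless reproduce both the motion and the energy of a mechanical system. We consider smooth, damped, fully actuated systems on a compact convex workspace, with inputs of bounded variation on bounded time intervals.

(i) For encoders whose second derivatives are uniformly bounded and equicontinuous in the energy norms, the error can be made arbitrarily small if and only if a static no-buckling inequality holds. In this setting, CONs represent everything that any model with constant mass, constant damping and convex potential can represent.

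(ii) Every system with a strongly convex potential satisfies the inequality below some positive speed and acceleration, whatever its inertia. For $d$ degrees of freedom, $O(\varepsilon^{-2d})$ oscillators then give error $\varepsilon$. One scalar feedback gain around the network extends this to all potentials and to any given bounds on speed and acceleration, at the price of the stability guarantee.

(iii) Without that gain, and where the stiffness is positive definite, the exact local acceleration limit is the least ratio of stiffness to Coriolis force.

(iv) If the inertia is not constant, one fast motion produces a fixed error in every network with collocated input and output that starts at equilibrium. This holds for every network size, with no condition on encoder or energy.

## 1 Introduction

A learned model is much easier to use for control when it has an energy that can be shaped. Stölzle and Della Santina [1] introduced CONs for this purpose. They proved that these networks are Input-to-State Stable (ISS), trained them on images of simulated soft robots, and built a feedforward term from the learned potential. Related oscillator models have since been applied to physical soft robots [2] and cables [3].

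This approach presumes that the network can match the plant *as a mechanical system*, with the right energies and the right work done by the input. The authors of [1] expect a good fit for dissipative systems with one attracting equilibrium. It is unclear why this should hold, because a CON has no Coriolis forces. A change of coordinates removes those forces only if the inertia metric is flat [4]. Extra coordinates help: every inertia metric is induced by an embedding into Euclidean space [5], and a stiff potential can hold the motion near the embedded manifold [6]. Such embeddings underlie the Cartesian models of [7] and the universality theorem of [8]. However, the usual penalty for leaving a curved manifold is not convex, so it is unavailable to a CON.

Existing theory leaves this question open. Neural oscillators approximate continuous causal operators [9], and rates are known for incrementally stable second-order systems [10]. Those results allow nonsymmetric couplings or a nonlinear readout, and they do not match energies. The approximation theorem for port-Hamiltonian networks in [11] fits the state-dependent coefficients directly. The synthesis theorem of [12] concerns linear networks. Guarantees for controlling the physical plant assume that the learned model is exact [3] or has bounded errors [13]. To our knowledge, it was not known whether a convex model with constant mass can drive these errors to zero on a system with curved inertia.

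We show that it can, and we identify when. Freeze the inertial and damping forces of a motion and apply them to the plant as dead loads. For regular encoders, arbitrarily accurate CONs exist exactly when, for some realization of the inertia and damping, these loads never buckle the plant (Theorem 1). This yields a universal approximation theorem with a rate, valid below a speed and acceleration bound that a feedback gain can raise at will (Theorem 2). The bound stays fixed as the error tends to zero, so the Coriolis forces are reproduced rather than neglected. We then compute the local acceleration limit exactly (Theorem 3), and show that an obstruction remains when only force and displacement are compared (Theorem 4). A single attracting equilibrium therefore does not suffice for an energy-preserving fit.

The construction uses one oscillator for each point of a grid on the workspace. The latent state is essentially a probability distribution on this grid, and its potential is linear and hence convex. In the absence of buckling the distribution stays concentrated, and its center follows the plant. The analysis combines penalization of second-order differential inclusions [14] with the relative energy method [15].

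## 2 Faithful latent models of mechanical systems

**Formulation.** Let $Q\subset\mathbb R^d$ be compact and convex, with nonempty interior $Q^\circ$. The *plant* is

$$
\mathcal M(q)\ddot q+\Gamma(q,\dot q)+\mathcal D(q)\dot q+\nabla U(q)=u,\qquad 
\Gamma(q,v)=(\partial_v\mathcal M)v-\tfrac12\nabla_q(v^\top\mathcal Mv). \tag{1}
$$

Here $\mathcal M\succ0$, $\mathcal D\succ0$ and $U$ are smooth near $Q$, and $\partial_v$ is the derivative with respect to $q$ in the direction $v$. A *motion* is a solution of (1) with a right-continuous input of bounded variation.

An *envelope* is an open set $E\subset Q^\circ\times\mathbb R^d\times\mathbb R^d$ of triples $(q,v,a)$. A *test family* in $E$ is specified by a compact set $E'\subset E$ and numbers $T,\Lambda$. It consists of all motions with $(q,\dot q,\ddot q)\in E'$, duration at most $T$, and input variation at most $\Lambda$.

A *convex model* consists of an encoder $\Phi\in C^2(Q;\mathbb R^n)$ and dynamics

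$$
M\ddot z+D\dot z+\nabla V(z)=g(u), \tag{2}
$$

where $M\succ0$ and $D\succeq0$ are constant, $V\in C^2$ is convex, and $g$ is continuous. In an application to images, $\Phi$ is the composition of rendering and image encoding. The model is a *CON* if $D\succ0$ and

$$
V(z)=\tfrac12z^\top Kz+\sum_{i=1}^n\log\cosh(z_i+b_i)+\text{const},\qquad K\succ0 .
$$

Every CON is globally ISS with respect to the forcing $g(u)$ [1, Theorem 2]. We call a CON *collocated* if $g(u)=Bu$ and a decoder $\Psi(z)=B^\top z+\text{const}$ satisfies $\Psi\circ\Phi=\mathrm{id}$. We write $\|z\|_A^2=z^\top Az$.

**Faithfulness.** We measure latent errors with the model's own energies, so that rescaling the latent space cannot hide them. A model is *$\varepsilon$-faithful* on a test family if the following two conditions hold.

**(F1)** For all $q\in Q$ and $|u|\le1/\varepsilon$, the quantities

$$
\Phi'^\top M\Phi'-\mathcal M,\qquad \Phi'^\top D\Phi'-\mathcal D,\qquad V\circ\Phi-U,\qquad \Phi'^\top g(u)-u
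$$

have norm at most $\varepsilon$.

**(F2)** For each motion in the family, put $\hat z(t)=\Phi(q(t))$. Let $z$ solve (2) with the same input and with the initial position and velocity of $\hat z$. Then, throughout the motion,

$$
\|z-\hat z\|_{M+D},\quad \|\dot z-\dot{\hat z}\|_M,\quad |V(z)-V(\hat z)|,\quad |g(u)^\top(z-\hat z)|\ \le\ \varepsilon .
$$

Thus (F1) matches inertia, damping, potential and virtual work, while (F2) says that rollouts agree with encoded motions.

A sequence of models is *faithful on $E$* if, for each test family in $E$ and each $\varepsilon>0$, all but finitely many members are $\varepsilon$-faithful. It is *regular* if the maps $M_j^{1/2}\Phi_j''$ and $D_j^{1/2}\Phi_j''$ are uniformly bounded and equicontinuous on $Q$. The latent dimensions are unrestricted.

**The constraint imposed by convexity.** All our necessary conditions start from an inequality familiar from the study of damped convex systems [16].

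**Lemma 1.** *For every solution of (2) and every fixed $z^\circ$, almost everywhere,*

$$
\frac{d^2}{dt^2}\tfrac12\|z-z^\circ\|_M^2+\frac d{dt}\tfrac12\|z-z^\circ\|_D^2
\le\|\dot z\|_M^2+V(z^\circ)-V(z)+g(u)^\top(z-z^\circ). \tag{3}
$$

*Fix a motion in a test family and $r\in Q$, and take $z^\circ=\Phi_j(r)$ along a faithful sequence. Then the right-hand side converges uniformly in time to $\dot q^\top\mathcal M\dot q+U(r)-U(q)+u^\top(q-r)$.*

*Proof.* The left-hand side equals $\|\dot z\|_M^2+(g(u)-\nabla V(z))^\top(z-z^\circ)$, so convexity gives (3). The limit follows from (F1) and (F2), after integrating $\Phi_j'^\top g_j(u)$ along the segment from $r$ to $q$. ∎

## 3 An exact criterion for faithful CON models

**Certificates.** Let $\alpha,\gamma$ be $C^2$ maps from $Q$ into a real Hilbert space such that

$$
|\alpha'(q)v|^2=v^\top\mathcal M(q)v,\qquad |\gamma'(q)v|^2=v^\top\mathcal D(q)v. \tag{4}
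$$

For example, $\alpha(q)$ can list the mass-weighted positions of all material points. Differentiating (4) gives $\alpha'^*\alpha''[v,v]=\Gamma(q,v)$. With $\ddot\alpha=\alpha'(q)a+\alpha''(q)[v,v]$ and $\dot\gamma=\gamma'(q)v$, equation (1) becomes

$$
u=\nabla U(q)+\alpha'(q)^*\ddot\alpha+\gamma'(q)^*\dot\gamma. \tag{5}
$$

Write $R_f(q,r)=f(r)-f(q)-f'(q)(r-q)$. We call $(\alpha,\gamma)$ a *certificate on $E$* if

$$
\mathcal G(q,v,a;r):=R_U(q,r)+\langle\ddot\alpha,R_\alpha(q,r)\rangle+\langle\dot\gamma,R_\gamma(q,r)\rangle\ \ge\ 0 \tag{6}
$$

for all $(q,v,a)\in E$ and $r\in Q$.

By (5), we have $\mathcal G=F(r)-F(q)$, where

$$
F(r)=U(r)-u^\top r+\langle\ddot\alpha,\alpha(r)\rangle+\langle\dot\gamma,\gamma(r)\rangle \tag{7}
$$

is the potential under frozen loads. D'Alembert's principle says that $q$ is a critical point of $F$. The no-buckling condition (6) says that it is a global minimum. Conditions (4) and (6) are linear in the Gram kernels of $\alpha$ and $\gamma$. Finding a certificate is therefore an infinite-dimensional convex feasibility problem that involves no trajectories.

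**Theorem 1.** *For a plant (1) and an envelope $E$, the following are equivalent.*

*(a) Some regular sequence of convex models is faithful on $E$.*

*(b) There is a certificate on $E$.*

*(c) Some regular sequence of collocated CONs is faithful on $E$, and its decoded rollouts $\Psi(z(t))$ converge to $q(t)$ uniformly on every test family.*

*Proof.* Clearly (c) implies (a). Appendix B.1 derives (c) from (b), using Proposition 1 below. Here we show that (a) implies (b).

Choose a dense sequence $r_0,r_1,\dots$ in $Q$ and put $\alpha_j=M_j^{1/2}(\Phi_j-\Phi_j(r_0))$. By Gram–Schmidt, embed each latent space isometrically in $\ell^2$ so that $\alpha_j(r_i)$ lies in the span of the first $i$ basis vectors. The $\alpha_j$ are uniformly Lipschitz by (F1). A diagonal argument therefore gives a uniformly convergent subsequence.

Let $\omega$ be a common modulus of continuity of the $\alpha_j''$. Taylor expansion on the sets $q+t(Q-q)$ and equivalence of norms on quadratic polynomials give

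$$
\|\alpha_i-\alpha_j\|_{C^2}\le C\big(t^{-2}\|\alpha_i-\alpha_j\|_\infty+\omega(Ct)\big),\qquad 0<t\le1 .
$$

Hence the subsequence converges in $C^2$ to a map $\alpha$. The same argument with $D_j$ gives $\gamma$, and (4) follows from (F1).

Given $(q,v,a)\in E$, the curve $q+tv+\frac12t^2a$ is, for a short time, a motion in a test family. Along it, take the distributional limit of (3) with $z^\circ=\Phi_j(r)$. The kinetic terms cancel by (4), leaving

$$
\langle\ddot\alpha,\alpha(q)-\alpha(r)\rangle+\langle\dot\gamma,\gamma(q)-\gamma(r)\rangle\le U(r)-U(q)+u^\top(q-r).
$$

Both sides are continuous in time, so this also holds at $t=0$. It says that $F(r)\ge F(q)$. ∎

**Constructing the network.** A *lift* of the plant is a smooth map $\phi:Q\to\mathbb R^N$ together with matrices $D_0\succeq0$ and $B_0$ such that

$$
\phi'^\top\phi'=\mathcal M,\qquad \phi'^\top D_0\phi'=\mathcal D,\qquad B_0^\top\phi(q)=q .
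$$

We also allow a gain $k\ge0$ around the network, and put $U_k=U+\frac k2|q|^2$. A collocated CON is *$\varepsilon$-faithful with gain $k$* if (F1) holds for $U_k$ and (F2) holds when the network input is $u+k\Psi(z)$. The potential of this loop is $V-\frac k2|\Psi|^2$, which approximates $U$. For $k=0$ nothing changes.

**Proposition 1.** *Fix a lift, a gain $k\ge0$ and a test family with compact set $E'$. Suppose that $\mathcal G$, formed from $\phi$, $D_0^{1/2}\phi$ and $U_k$, satisfies*

$$
\mathcal G(q,v,a;r)\ge c_0|r-q|^2\quad\text{on }E'\times Q,\qquad c_0>0. \tag{8}
$$

*Then there is a constant $C$ such that, for every small $h>0$, some collocated CON with $n\le Ch^{-d}$ is $C\sqrt h$-faithful with gain $k$. It also satisfies $|\Psi(z(t))-q(t)|\le C\sqrt h$ on the family, and $\|V\circ\Phi-U_k\|_{C^1(Q)}\le Ch$.*

*Proof.* See Appendix A. We first track the plant with a differential inclusion whose potential is the value of a linear program. We then obtain that inclusion as a limit of CONs of fixed size. ∎

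**Universality.** We use Nash's theorem [5] in the following form: every smooth Riemannian metric defined near $Q$ is induced on $Q$ by a smooth map into some Euclidean space.

**Theorem 2.** *There is a constant $\kappa$, depending only on $Q$, $\mathcal M$ and $\mathcal D$, with the following property. Let $\nabla^2U\succeq\mu I$ on $Q$ with $\mu\in\mathbb R$, let $k\ge0$, and fix a test family in*

$$
E=\{(q,v,a):q\in Q^\circ,\ \kappa(|a|+|v|^2+|v|)<\mu+k\}.
$$

*(a) For every small $\varepsilon>0$, some collocated CON with $O(\varepsilon^{-2d})$ oscillators is $\varepsilon$-faithful with gain $k$. It has decoding error at most $\varepsilon$ and satisfies $\|V\circ\Phi-U_k\|_{C^1(Q)}\le\varepsilon$. The implied constant depends on the plant, $k$ and the family.*

*(b) Let $k=0$ and $\mu>0$. Consider all motions on $[0,\infty)$ that stay in $E'$, with inputs that have variation at most $\Lambda$ and are constant after time $T$. For every $\varepsilon>0$, one collocated CON satisfies $\sup_{t\ge0}|\Psi(z(t))-q(t)|\le\varepsilon$ for all of them.*

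*Proof.* Choose $\delta>0$ with $\mathcal M-\delta(I+\mathcal D)\succ0$ near $Q$. Let $\alpha$ induce this metric and let $\gamma$ induce $\mathcal D$. Then

$$
\phi=(\alpha,\sqrt\delta\,\gamma,\sqrt\delta\,q),\qquad D_0=\operatorname{diag}(0,\delta^{-1}I,0),\qquad B_0^\top=(0,0,\delta^{-1/2}I) \tag{9}
$$

is a lift. Using supremum norms on $Q$, put $\kappa=\max\{\|\phi'\|\|\phi''\|,\|\phi''\|^2,\|\gamma'\|\|\gamma''\|\}$. Since $|R_f(q,r)|\le\frac12\|f''\||r-q|^2$, we have

$$
\mathcal G\ge\tfrac12\big[\mu+k-\kappa(|a|+|v|^2+|v|)\big]|r-q|^2 .
$$

Thus (8) holds on $E'$. Proposition 1 with $h$ proportional to $\varepsilon^2$ gives (a). Part (b) is proved in Appendix B.2. ∎

With $k=0$, every plant with a strongly convex potential is represented by unmodified CONs on a fixed neighborhood of all its rest states. With $k$ large, every plant is represented on any given test family. This includes plants with several equilibria.

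**Example: planar soft robots.** Consider an inextensible planar rod clamped at one end. Let it have length $\ell$, mass $\varrho$ per unit length, bending stiffness $\mathsf{EI}$ and constant $\mathcal D$. Its curvature $\varkappa_q$ is a linear, injective function of $q$, as in a piecewise constant curvature model. Let $\mathbf r(s,q)$ be its centerline and $\mathbf g$ the acceleration of gravity.

Take $\alpha=\sqrt\varrho\,\mathbf r\in L^2$ and a linear $\gamma$. The tangent angle is linear in $q$, so Cauchy–Schwarz gives $|\partial_q^2\mathbf r(s)[\xi,\xi]|\le\frac12s^2\|\varkappa_\xi\|_{L^2}^2$. Hence

$$
\xi^\top\nabla^2F\,\xi\ge\Big(\mathsf{EI}-\frac{\varrho\ell^3}6\max_s|\ddot{\mathbf r}(s)-\mathbf g|\Big)\|\varkappa_\xi\|^2_{L^2}.
$$

Faithful CONs therefore exist on the envelope $\max_s|\ddot{\mathbf r}(s)-\mathbf g|<6\,\mathsf{EI}/(\varrho\ell^3)$. This bound is independent of the workspace and of the number of segments.

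## 4 Limits imposed by Coriolis forces

In this section there is no gain around the network, and no regularity is assumed of the encoders.

**The local acceleration limit.** Define the quadratic form

$$
S_{q,a}(\xi)=\xi^\top\nabla^2U(q)\,\xi+a^\top\Gamma(q,\xi).
$$

It is the Hessian, with respect to the inertia metric, of the loaded potential $U-u^\top q$ for the input $u$ that produces acceleration $a$ from rest.

**Theorem 3.** *Let $q_0\in Q^\circ$.*

*(a) Suppose that a sequence of convex models is faithful on an envelope containing $(q_0,0,0)$ and $(q_0,0,a_0)$. Then $S_{q_0,a_0}$ is positive semidefinite.*

*(b) Let $\mathcal A\subset\mathbb R^d$ be bounded and open, with $S_{q_0,a}$ positive definite for all $a\in\overline{\mathcal A}$. Then, on some closed ball $Q_0$ around $q_0$ taken as the workspace, a sequence of collocated CONs is faithful on $Q_0^\circ\times\mathbb R^d\times\mathcal A$.*

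*Proof.* See Appendix C. ∎

If $\nabla^2U(q_0)\succ0$, the threshold is therefore

$$
A^*(q_0)=\inf_{\xi\ne0}\frac{\xi^\top\nabla^2U(q_0)\,\xi}{|\Gamma(q_0,\xi)|}. \tag{10}
$$

Faithful models for all accelerations $|a|<A$ exist on a small workspace around $q_0$ if $A<A^*(q_0)$. They exist on no such workspace if $A>A^*(q_0)$. The threshold is finite whenever $\mathcal M'(q_0)\neq0$.

In particular, a plant with constant damping has faithful CONs on the full envelope $Q^\circ\times\mathbb R^{2d}$ if and only if $\mathcal M$ is constant and $U$ is convex. Necessity follows from Theorem 3(a). Sufficiency follows from Theorem 1 with linear $\alpha$ and $\gamma$.

**An obstruction in force and displacement alone.** One might hope to avoid these limits by letting the latent state carry arbitrary memory, without an encoder or matched energies. The next theorem shows that an obstruction persists as long as the input and output are collocated.

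**Theorem 4.** *Suppose that $\mathcal M$ is not constant on $Q$. Then there are $\varepsilon_0>0$ and a smooth motion on an interval $[0,T]$, starting at an equilibrium for the input $u(0)$, with the following property. Every system (2) with $g(u)=Bu$, of any dimension, that starts at an equilibrium for $u(0)$ satisfies*

$$
\max_{t\le T}\big|B^\top(z(t)-z(0))-(q(t)-q(0))\big|\ge\varepsilon_0 .
$$

*Proof.* Put $f=u-u(0)$. For a curve $y$ with $y(0)=0$, define

$$
A(t)=\int_0^tf^\top\dot y,\qquad I[y]=\int_0^T(T-t)\,(2A+f^\top y)\,dt .
$$

**Step 1: Networks have $I\ge0$.** Let $z^\circ=z(0)$ and $y=B^\top(z-z^\circ)$. Since $\nabla V(z^\circ)=Bu(0)$, the energy balance gives $\frac12\|\dot z\|_M^2+R_V(z^\circ,z)\le A$. Moreover $R_V\ge0$. The right-hand side of (3) is thus

$$
\|\dot z\|_M^2-R_V(z^\circ,z)+f^\top y\le2A+f^\top y .
$$

Integrating (3) twice gives

$$
I[y]\ge\tfrac12\|z(T)-z^\circ\|_M^2+\tfrac12\int_0^T\|z-z^\circ\|_D^2\,dt\ge0 .
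$$

**Step 2: The plant can have $I<0$.** Let $c:[0,1]\to Q^\circ$ be smooth and constant near $0$. Put $q(t)=c(t/T)$ and $y=c-c(0)$. As $T\to0$, the inertial forces have order $T^{-2}$ and the other forces are $O(T^{-1})$. At time $t=sT$, equation (1) gives

$$
T^2(2A+f^\top y)=\frac d{ds}\big(y^\top\mathcal Mc'\big)-\tfrac12c'^\top(\partial_y\mathcal M)c'+O(T).
$$

Hence $I[q-q(0)]=I_0+O(T)$, where

$$
I_0=\int_0^1\Big(y^\top\mathcal Mc'-\frac{1-s}2\,c'^\top(\partial_y\mathcal M)c'\Big)ds .
$$

Choose $q_1\in Q^\circ$ and vectors $o,\xi$ with $\xi^\top\partial_o\mathcal M(q_1)\xi>0$ and $q_1-o\in Q^\circ$. Let $c$ travel from $q_1-o$ to $q_1$ during $[0,\frac13]$ and then equal $q_1+\chi(s)\sin(\omega s)\xi$. Here $\chi$ is a fixed small, nonzero bump function supported in $(\frac13,\frac23)$. On its support, $\xi^\top\partial_y\mathcal M(c)\xi$ has a positive lower bound independent of $\omega$. For large $\omega$ we obtain $I_0\le C\omega-c_1\omega^2<0$, with $c_1>0$. Fix such an $\omega$, and then fix $T$ so small that $I[q-q(0)]<0$.

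**Step 3: Conclusion.** Since $A=f^\top y-\int_0^t\dot f^\top y$, the linear functional $I$ satisfies $|I[y]|\le C_f\|y\|_\infty$. The constant depends only on $f$ and $T$. Take $\varepsilon_0=|I[q-q(0)]|/C_f$. ∎

## 5 Using the faithful model for latent-space control

The control experiments of [1] use equally many latent coordinates and inputs. Our networks have many more latent coordinates, but the closed-form law of [1] still applies. We omit its integral term.

Take a CON from Theorem 2(a) and a target $q^{\rm d}\in Q^\circ$. Put $z^{\rm d}=\Phi(q^{\rm d})$, and let $z=\Phi(q)$ be the encoded measurement. For $k_{\rm p}>-\mu$ and $k_{\rm d}\ge0$, apply

$$
\tau=Kz^{\rm d}+\tanh(z^{\rm d}+b)+k_{\rm p}BB^\top(z^{\rm d}-z)-k_{\rm d}BB^\top\dot z,\qquad u=\Phi'(q^{\rm d})^\top\tau-kq^{\rm d}. \tag{11}
$$

Forces are transformed by virtual work, as in [3, 13]. Define $u^{\rm d}=\nabla(V\circ\Phi)(q^{\rm d})-kq^{\rm d}$ and $P(q)=U(q)-q^\top u^{\rm d}+\frac{k_{\rm p}}2|q-q^{\rm d}|^2$.

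**Corollary 1.** *If initially $\frac12\dot q^\top\mathcal M\dot q+P(q)<\min_{\partial Q}P$, then the plant (1) under (11) converges to rest within distance $\varepsilon/(\mu+k_{\rm p})$ of $q^{\rm d}$.*

*Proof.* Collocation gives $\Phi'^\top B=I$ and $B^\top(z^{\rm d}-z)=q^{\rm d}-q$. Thus $u=u^{\rm d}+k_{\rm p}(q^{\rm d}-q)-k_{\rm d}\dot q$, and the classical argument of [17] applies. The stated energy has derivative $-\dot q^\top(\mathcal D+k_{\rm d}I)\dot q$, so the motion stays in a compact subset of $Q^\circ$. By LaSalle's principle it converges to the minimizer of $P$. Finally, $P$ is $(\mu+k_{\rm p})$-strongly convex and $|\nabla P(q^{\rm d})|\le\varepsilon$. ∎

## 6 Conclusion and Limitations

**Conclusion.** A constant mass matrix does not prevent a stable oscillator network from reproducing Coriolis forces together with the correct energy. Within the regular class, neither a richer convex potential nor a nonlinear input map enlarges the set of plants that can be represented. The restriction comes from convexity and takes the form of a buckling condition. Locally it is the ratio (10), and a scalar gain around the network removes it on any given test family.

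**Limitations.** The necessity of a certificate in Theorem 1 is proved only for regular sequences, although Theorems 3(a) and 4 need no such assumption. Formula (10) is sharp locally; on a large workspace, (6) may be more restrictive. Accuracy for all time is proved only for inputs that become constant, and without a bound on the network size. For $k>0$, the feedback loop does not inherit the ISS guarantee of the network. The negative results do not cover models that give up both energy matching and collocation. Finally, we construct the networks and their smooth encoders from a known plant. We do not show that training finds them or that the rate $\varepsilon^{-2d}$ is optimal.

## A Appendix on the proof of Proposition 1

For a motion $\bar q$ in the test family, put

$$
\bar x=\phi(\bar q),\qquad J=\phi'(\bar q),\qquad \bar p=B_0(u+k\bar q)-\ddot{\bar x}-D_0\dot{\bar x}.
$$

For $p\in\mathbb R^N$, let $F_p(r)=U_k(r)-p^\top\phi(r)$. Equations (5) and (8) give

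$$
J^\top\bar p=\nabla U_k(\bar q),\qquad F_{\bar p}(r)-F_{\bar p}(\bar q)\ge c_0|r-\bar q|^2\quad(r\in Q). \tag{12}
$$

The force $\bar p$ is a smooth function of $(\bar q,\dot{\bar q},u)$. Its size and variation are therefore bounded uniformly over the family. Fix $L\ge1+\sup|\bar p|_\infty$, where the supremum is taken over $E'$.

Let the *nodes* $r_1,\dots,r_m$ form a maximal $h$-separated subset of $Q$. Then $m\le Ch^{-d}$, and every point of $Q$ lies within $h$ of a node. Define

$$
W(x)=\min\Big\{\sum_l\theta_lU_k(r_l)+L|s|_1:\ \theta\ge0,\ \sum_l\theta_l=1,\ x=\sum_l\theta_l\phi(r_l)+s\Big\}. \tag{13}
$$

This function is finite and convex on $\mathbb R^N$, and its subgradients satisfy $|p|_\infty\le L$.

### A.1 Tracking by a convex differential inclusion

**Lemma 2.** *Let $x$ have a Lipschitz derivative and the same initial position and velocity as $\bar x$. Suppose that, almost everywhere,*

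$$
\ddot x+D_0\dot x+p=B_0(u+kB_0^\top x),\qquad p\in\partial W(x). \tag{14}
$$

*Then $|x-\bar x|+|\dot x-\dot{\bar x}|+|W(x)-U_k(\bar q)|\le C\sqrt h$ for small $h$, with $C$ independent of $h$ and of the motion.*

*Proof.* Put $y=x-\bar x$, $e=B_0^\top y$, $\pi=p-\bar p$ and

$$
\Xi=W(x)-U_k(\bar q)-\bar p^\top y .
$$

**Step 1: $\Xi$ controls the spread of the weights.** Let $(\theta,s)$ attain the minimum in (13). By (12),

$$
\begin{aligned}
\Xi&=\sum_l\theta_l\big(F_{\bar p}(r_l)-F_{\bar p}(\bar q)\big)+L|s|_1-\bar p^\top s\\
&\ge c_0\sum_l\theta_l|r_l-\bar q|^2+|s|_1 .
\end{aligned}\tag{15}
$$

This holds for every $x\in\mathbb R^N$. Taylor expansion of $\phi$ at $\bar q$ now gives

$$
e=\sum_l\theta_l(r_l-\bar q)+O(\Xi),\qquad y=Je+O(\Xi). \tag{16}
$$

**Step 2: The tangential force.** Since $p\in\partial W(x)$, the pair $(\theta,s)$ minimizes $\sum_l\theta_lF_p(r_l)+L|s|_1-p^\top s$ over all weights and all $s$. Each node with $\theta_l>0$ thus minimizes $F_p$ among the nodes.

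Suppose that such a node has distance at least $2h$ from $\partial Q$. Move from it by $2h$ in the direction of $-\nabla F_p(r_l)$ and take the nearest node. Comparing the two values gives $0\le-h|\nabla F_p(r_l)|+Ch^2$. If instead the node lies within $2h$ of $\partial Q$, then $|r_l-\bar q|$ has a positive lower bound, because $E'$ is compact. In both cases,

$$
|\nabla F_p(r_l)|\le C(h+|r_l-\bar q|^2).
$$

Expand the gradient at $\bar q$ and average with the weights $\theta_l$. By (15) and (16),

$$
\nabla F_p(\bar q)+\nabla^2F_p(\bar q)\,e=O(h+\Xi).
$$

We have $F_p=F_{\bar p}-\pi^\top\phi$ and $\nabla F_{\bar p}(\bar q)=0$. Set $H=\nabla^2F_{\bar p}(\bar q)$ and take the inner product with $\dot{\bar q}$. This yields

$$
\pi^\top\dot{\bar x}-e^\top H\dot{\bar q}=-\pi^\top\dot Je+O(h+\Xi). \tag{17}
$$

**Step 3: Relative energy.** Let $Z=|y|^2+|\dot y|^2+\Xi$. The error obeys $\ddot y=-\pi-D_0\dot y+kB_0e$. By convexity, $\frac d{dt}W(x)=p^\top\dot x$ almost everywhere. Using (12), we obtain the identity of measures $d\Xi=\pi^\top\dot x\,dt-y^\top d\bar p$. Hence

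$$
d\big(\tfrac12|\dot y|^2+\Xi\big)=\big(\pi^\top\dot{\bar x}+O(Z)\big)dt-y^\top d\bar p .
$$

Differentiating the first identity of (12) gives $J^\top d\bar p=H\dot{\bar q}\,dt$. With (17), it follows that

$$
d\big(\tfrac12|\dot y|^2+\Xi\big)=\big(-\pi^\top\dot Je+O(h+Z)\big)dt-(y-Je)^\top d\bar p .
$$

The matrix $\dot J$ is bounded and Lipschitz, uniformly over the family. The error equation therefore gives

$$
-\pi^\top\dot Je=\frac d{dt}\big(\dot y^\top\dot Je\big)+O(Z).
$$

We also have $|\dot y^\top\dot Je|\le\frac14|\dot y|^2+C|y|^2$ and $|y(t)|^2\le\int_0^tZ$. Using the nearest node in (13) shows that $Z(0)=\Xi(0)\le Ch$. Finally, $y-Je$ is continuous, so (16) bounds its norm at time $\tau$ by $CZ(\tau-)$. Integration gives

$$
Z(t)\le Ch+C\int_{(0,t]}Z(\tau-)\,\big(d\tau+|d\bar p|\big).
$$

By Gronwall's inequality for measures, $Z\le Ch\exp\big(C(T+\operatorname{Var}\bar p)\big)$. The claim follows, since $W(x)-U_k(\bar q)=\Xi+\bar p^\top y$. ∎

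### A.2 The network and its encoder

Let $n=m+2N$ and write $\zeta=(\theta,\sigma^+,\sigma^-)\in\mathbb R^n$. Define

$$
X\zeta=\sum_l\theta_l\phi(r_l)+\sigma^+-\sigma^-,\qquad 
w^\top\zeta=\sum_l\theta_lU_k(r_l)+L\mathbf 1^\top(\sigma^++\sigma^-),
$$

and $\Delta=\{\zeta\ge0:\mathbf 1^\top\theta=1\}$. Then $W(x)=\min\{w^\top\zeta:\zeta\in\Delta,\ X\zeta=x\}$. For $\eta>0$, set

$$
V_\eta(\zeta)=w^\top\zeta+\frac{(\mathbf 1^\top\theta-1)^2}{2\eta}+\frac\eta2|\zeta|^2+\sum_{i=1}^n\log\big(1+e^{-2(\zeta_i+\eta)/\eta^2}\big).
$$

The network is

$$
(X^\top X+\eta^2I)\ddot\zeta+(X^\top D_0X+\eta I)\dot\zeta+\nabla V_\eta(\zeta)=X^\top B_0(u+kB_0^\top X\zeta). \tag{18}
$$

**It is a CON.** Since $\log(1+e^{-2t})=\log\cosh t-t+\log2$, the potential $V_\eta$ is a strongly convex quadratic polynomial plus $\sum_i\log\cosh((\zeta_i+\eta)/\eta^2)$. Let $\zeta_0$ minimize that polynomial and let $K_0\succ0$ be its Hessian. Substitute $\zeta=\zeta_0+\eta^2z$ and multiply (18) by $\eta^2$. The result is a CON with $V(z)=V_\eta(\zeta)$ and

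$$
M=\eta^4(X^\top X+\eta^2I),\qquad D=\eta^4(X^\top D_0X+\eta I),\qquad K=\eta^4K_0,
$$

$$
b=(\zeta_0+\eta\mathbf 1)/\eta^2,\qquad B=\eta^2X^\top B_0,\qquad \Psi(z)=B_0^\top X\zeta .
$$

Its input is $u+k\Psi(z)$.

**Encoder.** Let $\theta_l(q)$ be a smooth partition of unity on $Q$, with $\theta_l$ supported within $2h$ of $r_l$. Then $s(q)=\phi(q)-\sum_l\theta_l(q)\phi(r_l)$ is $O(h)$. Put

$$
\sigma^\pm(q)=\frac{C_1h+U_k(q)-\sum_l\theta_l(q)U_k(r_l)}{2NL}\,\mathbf 1\pm\frac{s(q)}2 .
$$

For a large $C_1$ independent of $h$, the map $\Theta=(\theta,\sigma^+,\sigma^-)$ takes values in $\Delta$. It satisfies

$$
X\Theta=\phi,\qquad w^\top\Theta=U_k+C_1h. \tag{19}
$$

Define $\Phi=(\Theta-\zeta_0)/\eta^2$, so that $\Psi\circ\Phi=\mathrm{id}$. Up to affine isometries,

$$
M^{1/2}\Phi\cong(\phi,\eta\Theta),\qquad D^{1/2}\Phi\cong(D_0^{1/2}\phi,\sqrt\eta\,\Theta). \tag{20}
$$

From now on $h$ is fixed and $\eta\to0$. The function $V_\eta$ and its gradient converge to $w^\top\zeta$ and $w$ uniformly on bounded subsets of $\Delta$. For small $\eta$, (19) and (20) therefore give (F1) and the $C^1$ estimate of Proposition 1.

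**Lemma 3.** *As $\eta\to0$, we have $V_\eta(\zeta)\ge W(X\zeta)-o(1)$ uniformly on $\mathbb R^n$. Moreover, $V_\eta(\zeta)\ge c_h|\zeta|-C_h$, with constants $c_h>0$ and $C_h$ independent of small $\eta$.*

*Proof.* Let $\zeta^*$ be the point of $\Delta$ nearest to $\zeta$. Discarding negative entries and renormalizing $\theta$ shows that

$$
|\zeta-\zeta^*|\le C_h\Big(|\mathbf 1^\top\theta-1|+\sum_i(\zeta_i)_-\Big).
$$

For any fixed $A>0$ we have $t^2/(2\eta)\ge A|t|-A^2\eta/2$. For small $\eta$, the $i$-th logarithm in $V_\eta$ is at least $A(\zeta_i)_--A\eta$. Thus, for every fixed $A'$,

$$
V_\eta(\zeta)\ge w^\top\zeta^*+A'|\zeta-\zeta^*|-o(1).
$$

The first claim follows because $w^\top\zeta^*\ge W(X\zeta^*)$ and $W$ is Lipschitz. The second follows because $w^\top\zeta^*\ge|\zeta^*|-C$ on $\Delta$. ∎

### A.3 Convergence of the rollouts

Take any sequence $\eta\to0$ and, for each $\eta$, any motion in the test family. Let $\zeta_\eta$ be the corresponding rollout of (18), and put $x_\eta=X\zeta_\eta$. Extend the inputs as constants so that all rollouts are defined on $[0,T]$.

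By the theorems of Helly and Arzelà–Ascoli, we may pass to a subsequence along which the durations converge and the motions converge to a motion $\bar q$ of the same family. Positions and velocities converge uniformly, and inputs converge almost everywhere. Constants in $O(\eta)$ below may depend on $h$.

**Step 1: Compactness.** The energy balance of (18) is

$$
\begin{aligned}
&\frac d{dt}\Big(\tfrac12|\dot x_\eta|^2+\tfrac{\eta^2}2|\dot\zeta_\eta|^2+V_\eta(\zeta_\eta)\Big)+\dot x_\eta^\top D_0\dot x_\eta+\eta|\dot\zeta_\eta|^2\\
&\qquad=(u_\eta+kB_0^\top x_\eta)^\top B_0^\top\dot x_\eta .
\end{aligned}\tag{21}
$$

Add $|x_\eta|^2$ to the energy, and apply Lemma 3 and Gronwall's inequality. This bounds $\zeta_\eta$, $\dot x_\eta$, $\eta\dot\zeta_\eta$ and $\eta\int|\dot\zeta_\eta|^2$ independently of $\eta$.

Put $p_\eta=B_0(u_\eta+kB_0^\top x_\eta)-\ddot x_\eta-D_0\dot x_\eta$. Then (18) reads

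$$
X^\top p_\eta=\nabla V_\eta(\zeta_\eta)+\eta^2\ddot\zeta_\eta+\eta\dot\zeta_\eta. \tag{22}
$$

The logarithms in $V_\eta$ are decreasing. The rows of (22) belonging to $\sigma_i^\pm$ therefore give

$$
\pm p_{\eta,i}\le L+\eta\sigma_i^\pm+\eta\dot\sigma_i^\pm+\eta^2\ddot\sigma_i^\pm .
$$

Hence $|\int_s^tp_{\eta,i}|\le L|t-s|+O(\eta)$, and so $|\dot x_\eta(t)-\dot x_\eta(s)|\le C_h|t-s|+O(\eta)$. A further subsequence converges in $C^1$ to a curve $x$ with Lipschitz derivative. By (19), it has the initial position and velocity of $\bar x$. Define $p$ by the equation in (14).

**Step 2: The limit solves the inclusion.** For $\zeta'\in\Delta$, convexity and (22) give

$$
V_\eta(\zeta')\ge V_\eta(\zeta_\eta)+p_\eta^\top(X\zeta'-x_\eta)-(\eta^2\ddot\zeta_\eta+\eta\dot\zeta_\eta)^\top(\zeta'-\zeta_\eta).
$$

The integral of the last product over $[s,t]$ is

$$
\Big[\eta^2\dot\zeta_\eta^\top(\zeta'-\zeta_\eta)-\tfrac\eta2|\zeta'-\zeta_\eta|^2\Big]_s^t+\eta^2\int_s^t|\dot\zeta_\eta|^2=O(\eta).
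$$

The integral containing $p_\eta$ converges, by integration by parts and $C^1$ convergence. With Lemma 3, we get

$$
\int_s^t\big(w^\top\zeta'-W(x)-p^\top(X\zeta'-x)\big)\ge0 .
$$

Choose $\zeta'$ optimal for each $x'$ in a countable dense subset of $\mathbb R^N$. Since $[s,t]$ is arbitrary, $p\in\partial W(x)$ almost everywhere. Thus Lemma 2 applies to $x$.

**Step 3: The remaining energy is small.** The limit obeys the balance

$$
\frac d{dt}\big(\tfrac12|\dot x|^2+W(x)\big)+\dot x^\top D_0\dot x=(u+kB_0^\top x)^\top B_0^\top\dot x .
$$

Integrate it and subtract it from the integral of (21). By (19), uniformly in $t$,

$$
\big[V_\eta(\zeta_\eta)-W(x_\eta)\big]+\tfrac{\eta^2}2|\dot\zeta_\eta|^2+\eta\int_0^t|\dot\zeta_\eta|^2\ \longrightarrow\ C_1h-\Xi(0)\le C_1h .
$$

By Lemma 3, each of the three terms lies between $-o(1)$ and $C_1h+o(1)$.

**Step 4: Conclusion.** Let $q_\eta$ be the chosen motion and $y_\eta=x_\eta-\phi(q_\eta)$. We have

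$$
\|z-\hat z\|_{M+D}^2=y_\eta^\top(I+D_0)y_\eta+O(\eta),\qquad \Psi(z)-q_\eta=B_0^\top y_\eta,
$$

$$
\|\dot z-\dot{\hat z}\|_M^2=|\dot y_\eta|^2+\eta^2|\dot\zeta_\eta|^2+O(\eta),\qquad g(u_\eta)^\top(z-\hat z)=u_\eta^\top B_0^\top y_\eta .
$$

Also, $V(\hat z)=U_k(q_\eta)+C_1h+o(1)$. By Lemma 2 and Step 3, the maximum over time of each error in (F2), and of the decoding error, has upper limit at most $C\sqrt h$. The constant is independent of $h$ and of the chosen sequence.

If some error exceeded $2C\sqrt h$ for arbitrarily small $\eta$, the offending motions would form a sequence contradicting this bound. The estimates therefore hold on the whole family for all small $\eta$. Since $n=m+2N\le Ch^{-d}$, Proposition 1 follows. ∎

## B Appendix on the criterion and on accuracy for all time

### B.1 Proof of Theorem 1: (b) implies (c)

Fix a test family with compact set $E'$, and a compact neighborhood $E''\subset E$ of $E'$.

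**Step 1: A nearby plant with a strict certificate.** The maps $\alpha,\gamma$ can be approximated in $C^2(Q)$ by smooth maps $\tilde\alpha,\tilde\gamma$ with finite-dimensional range. Indeed, finite-rank projections converge uniformly on the compact ranges of the maps and their derivatives. One can then dilate about an interior point of $Q$ and mollify.

Define $\phi,D_0,B_0$ by (9), using $\tilde\alpha,\tilde\gamma$ and some $\delta>0$. This is a lift of the plant with

$$
\tilde{\mathcal M}=\phi'^\top\phi',\qquad\tilde{\mathcal D}=\tilde\gamma'^\top\tilde\gamma',\qquad\tilde U=U+\nu|q|^2 .
$$

Given $\nu>0$, choose $\delta$ and the $C^2$ approximation errors sufficiently small, and in particular below $\nu$. The bound $|R_f(q,r)|\le\frac12\|f''\||r-q|^2$ and (6) then give $\tilde{\mathcal G}\ge\frac\nu2|r-q|^2$ on $E''\times Q$.

**Step 2: Its motions are close.** As $\nu\to0$, the coefficients $\tilde{\mathcal M}$, $\tilde{\mathcal M}'$, $\tilde{\mathcal D}$ and $\nabla\tilde U$ converge uniformly to those of (1). Drive the new plant with the inputs and initial states of the test family. By Gronwall's inequality and (1), its positions, velocities and accelerations converge uniformly to the original ones. For small $\nu$ they lie in $E''$.

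**Step 3: Conclusion.** Apply Proposition 1 to the new plant, with $E''$ and $k=0$. Choose first $\nu$, then $h$, and then $\eta$ small. By (20), the maps $M^{1/2}\Phi$ and $D^{1/2}\Phi$ are, up to affine isometries, arbitrarily close in $C^2$ to $\alpha$ and $\gamma$. Moreover, $V\circ\Phi$ is uniformly close to $U$.

This gives (F1) for the original plant. It also shows that replacing the perturbed motion by the original one changes the errors in (F2), and the decoding error, by arbitrarily little.

Finally, exhaust $E$ by compact sets $E_j'$ such that every compact subset of $E$ lies in all but finitely many of them. Make all the above errors at most $1/j$ on the family with set $E_j'$ and $T=\Lambda=j$. The resulting sequence is faithful on $E$. It is regular because of the $C^2$ convergence. ∎

### B.2 Proof of Theorem 2(b)

After time $T$ the input has a constant value $u$. Put $P_u(q)=U(q)-u^\top q$. The excess energy

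$$
\tfrac12\dot q^\top\mathcal M\dot q+P_u(q)-\min_QP_u
$$

is then nonincreasing. By LaSalle's principle it tends to zero, and the motion converges to the unique minimizer $q_\infty$ of $P_u$. In particular, $(q_\infty,0,0)\in E'$.

The triples $(q,\dot q,u)$ whose forward motion under the constant input $u$ stays in $E'$ form a compact set. By Dini's theorem, for each $\varepsilon'\in(0,1)$ there is a common time $T'\ge T$ at which the excess energy is at most $\varepsilon'$. Consequently $|q(t)-q_\infty|\le\sqrt{2\varepsilon'/\mu}$ for $t\ge T'$.

Apply Proposition 1 with the lift (9) and horizon $T'$. For small $h$ and $\eta$, the decoding error on $[0,T']$ is at most $\varepsilon$, and at time $T'$ we have

$$
\tfrac12\|\dot z\|_M^2+V(z)-u^\top\Psi(z)-P_u(q_\infty)\le2\varepsilon' .
$$

The left-hand side is nonincreasing afterwards. For small $\eta$, Lemma 3 thus gives

$$
W(X\zeta)-u^\top\Psi(z)-P_u(q_\infty)\le3\varepsilon'\qquad(t\ge T').
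$$

This expression is $\Xi$ for the constant motion at $q_\infty$, whose force is $\bar p=B_0u$. By (15) and (16), $|\Psi(z)-q_\infty|\le C\sqrt{\varepsilon'}$, with $C$ independent of $T'$. Choosing $\varepsilon'$ small completes the proof. ∎

## C Appendix on the local acceleration limit

### C.1 Proof of Theorem 3(a)

Releasing the plant from rest turns (3) into an evolution variational inequality. Such inequalities are known to imply geodesic convexity [18]. Here we must also identify the distance that appears in the limit.

**Step 1: Releases from rest.** By (F1), the functions $\frac12\|\Phi_j(q)-\Phi_j(r)\|_{M_j}^2$ are uniformly Lipschitz on $Q\times Q$. A subsequence converges uniformly to a symmetric Lipschitz function $\rho$ that vanishes on the diagonal. We may assume that the corresponding functions for $D_j$ converge as well.

For $(q,0,a)\in E$, consider the motion $q+\frac12t^2a$. Its initial input is $u=\nabla U(q)+\mathcal M(q)a$. Write $P_u(r)=U(r)-u^\top r$. Integrate (3) twice, use $\dot z(0)=0$, and pass to the limit. The damping term contributes $O(t^3)$, because the displacement is $O(t^2)$. With $s=t^2/2$, we obtain

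$$
\rho(q+sa,r)-\rho(q,r)\le s\big(P_u(r)-P_u(q)\big)+O(s^{3/2}). \tag{23}
$$

The remainder is uniform for $r\in Q$ and for $(q,0,a)$ in compact subsets of $E$.

**Step 2: The limit distance induces $\mathcal M$.** We have

$$
P_u(r)-P_u(q)=a^\top\mathcal M(q)(q-r)+O(|q-r|^2).
$$

Let $r$ and $q=r+t\xi$ be near $q_0$, with $|\xi|=1$. Since $E$ is a neighborhood of $(q_0,0,0)$, we may use (23) with $a=\pm\varsigma\xi$ for a fixed small $\varsigma>0$. The two signs together give

$$
\frac d{dt}\rho(r+t\xi,r)=t\,\xi^\top\mathcal M(r)\xi+O(t^2)
$$

for almost every $t$. Therefore, near $q_0$,

$$
\rho(q,r)=\tfrac12(q-r)^\top\mathcal M(r)(q-r)+O(|q-r|^3). \tag{24}
$$

**Step 3: Contraction.** Now fix $u=\nabla U(q_0)+\mathcal M(q_0)a_0$, and define the vector field $a(q)=\mathcal M(q)^{-1}(u-\nabla U(q))$. Then $(q,0,a(q))\in E$ for $q$ near $q_0$. Apply (23) first to $q$ and then, by symmetry of $\rho$, to $r$. The potential differences cancel to first order, and

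$$
\rho\big(q+sa(q),\,r+sa(r)\big)-\rho(q,r)\le O(s^{3/2}).
$$

Since $\rho$ is Lipschitz, it is nonincreasing along the local flow of $a$. Letting $r\to q$ and using (24), we see that this flow does not increase the $\mathcal M$-length of tangent vectors. Hence

$$
\xi^\top(\partial_a\mathcal M)\xi+2\,\xi^\top\mathcal M\,\partial_\xi a\le0 .
$$

Differentiating $\mathcal Ma=u-\nabla U$ gives $\mathcal M\,\partial_\xi a=-\nabla^2U\,\xi-(\partial_\xi\mathcal M)a$. At $q_0$, the left-hand side above therefore equals $-2S_{q_0,a_0}(\xi)$. ∎

### C.2 Proof of Theorem 3(b)

We realize part of the inertia by rapidly winding Fourier features, whose centrifugal loads stiffen the plant.

Choose $\delta>0$ with $\mathcal M\succ\delta I$. By Nash's theorem, let $\alpha_0$ induce $\mathcal M-\delta I$ and let $\gamma$ induce $\mathcal D$. For a standard Gaussian vector $\omega\in\mathbb R^d$, define

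$$
\beta(q)=\sqrt\delta\,\lambda^{-1}e^{i\lambda\omega^\top q},
$$

viewed as an element of $L^2$ with the real inner product $\operatorname{Re}\mathbb E[f\bar g]$. Then $|\beta'v|^2=\delta|v|^2$, and

$$
\langle\beta''(q)[v,v],\beta''(q)[\xi,\xi]\rangle=\delta\lambda^2\big(|v|^2|\xi|^2+2(v^\top\xi)^2\big).
$$

Thus $\alpha=(\alpha_0,\beta)$ and $\gamma$ satisfy (4). The Hessian of $\mathcal G$ with respect to $r$ is

$$
\partial_r^2\mathcal G[\xi,\xi]=\xi^\top\nabla^2U(r)\xi+\langle\ddot\alpha,\alpha''(r)[\xi,\xi]\rangle+\langle\dot\gamma,\gamma''(r)[\xi,\xi]\rangle .
$$

At $q=r=q_0$ and for $|\xi|=1$, this is at least

$$
S_{q_0,a}(\xi)+(\delta\lambda^2-C)|v|^2-C|v|,
$$

with $C$ independent of $\lambda$. Fix $\lambda$ so large that this exceeds $c(1+|v|^2)$, for some $c>0$, all $v$ and all $a\in\overline{\mathcal A}$.

The Hessian is affine in $a$ and of degree at most two in $v$, with coefficients continuous in $(q,r)$. It therefore stays positive definite for all $q,r$ in a small closed ball $Q_0$ around $q_0$, all $v$ and all $a\in\overline{\mathcal A}$. Since $\mathcal G$ and its $r$-gradient vanish at $r=q$, inequality (6) holds on this workspace. Theorem 1 supplies the networks. ∎
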